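\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TR}{TR}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}

\begin{document}
\title{Eigenvalue Counting Statistics of the Doubly Correlated Wishart Model up to a Bounded Error, for All Sizes and All Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a real or complex Gaussian data matrix with arbitrary positive definite position and time correlation matrices. For every real function $f$ of bounded variation we determine $\log\E\exp\tr f(WW^\dagger)$ up to an additive error that depends only on the total variation of $f$. The answer is Gaussian, and its mean and covariance each follow from two scalar equations. Nothing is assumed about the dimensions, the empirical eigenvalues or the regularity of the spectrum. In particular, the exact integrated eigenvalue density differs from the planar one by a universally bounded number of eigenvalues, and eigenvalue counts are asymptotically normal whenever their variance diverges. The last two statements also hold for every self-adjoint polynomial in Gaussian and deterministic matrices, with a constant depending only on the polynomial.
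\end{abstract}

\section{Introduction}

Since Wishart's work \cite{Wish}, random matrices have served as the reference against which measured correlation matrices are judged. Two kinds of results are available for this purpose. Exact formulas hold at every matrix size, but they rely on group integrals and are often hard to evaluate. Planar formulas, beginning with \cite{MP}, are easy to evaluate. However, they are limits, and their sharp error estimates require a regular spectrum.

The difference matters when $p$ time series of length $n$ are correlated in position as well as in time. For this doubly correlated model the complex eigenvalue density is known in closed form \cite{Simon,WWG}. For real data, Waltner, Wirtz and Guhr \cite{WWG} reduced it to four oscillatory integrals, which they could prepare for numerical evaluation only for twofold degenerate correlation spectra. They asked for a usable description of the nondegenerate real case and for higher order statistics. Empirical correlation spectra contain outliers and clusters and extend over many orders of magnitude, so a useful answer has to be uniform in the correlation matrices.

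We give such an answer for eigenvalue counts. We compute the joint moment generating function of the counts in arbitrary intervals up to a factor that is bounded independently of $n$, $p$ and both correlation matrices. Asymptotics of this kind are associated with Szeg\H o, Fisher and Hartwig, and are usually derived from a determinantal structure. No such structure is used here. We do not obtain the density pointwise, and we do not compute the absolute constants.

The main device is a comparison between matrices of different block size. The fluctuation of the resolvent of a Gaussian matrix with $k\times k$ blocks is bounded by the power $4/5$ of the same quantity for $2k\times2k$ blocks. Iterating indefinitely removes all dependence on the dimension.

Section \ref{s2} fixes the model and states the main theorem. Section \ref{s3} sets up the method, and Sec.~\ref{s4} contains the doubling argument. In Sec.~\ref{s5} we derive the generating function and compare it with earlier work. Consequences are collected in Sec.~\ref{s6}.

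\section{Doubly Correlated Wishart Model and Its Eigenvalue Counts}\label{s2}

Let $C$ and $D$ be positive definite matrices of sizes $p$ and $n$, with eigenvalues $\Lambda_i$ and $\Gamma_j$. The $p\times n$ matrix $W$ is real for $\beta=1$ and complex for $\beta=2$, as are $C$ and $D$. Its density is proportional to $\exp(-\frac\beta2\tr D^{-1}W^\dagger C^{-1}W)$. For spectral questions we may take $W=\Lambda^{1/2}X\Gamma^{1/2}$, where $X$ has independent standard Gaussian entries with $\E|X_{ij}|^2=1$. Let $\cN(x)$ be the number of eigenvalues of $WW^\dagger$ in $[0,x)$. In terms of the density $S_\beta$ of \cite{WWG},
\begin{equation}
\E\,\cN(x)=p\int_{[0,x)}S_\beta(y)\,dy .
\end{equation}

For $\omega_1,\omega_2$ in the upper half plane $\mathbb C^+$ put
\begin{equation}\label{uv}
u_i=\frac{\Lambda_i}{x-\Lambda_i\omega_1},\qquad v_j=\frac{\Gamma_j}{1-\Gamma_j\omega_2},\qquad m_1=\sum_{i=1}^pu_i,\qquad m_2=\sum_{j=1}^nv_j .
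\end{equation}
For $\im x<0$ the planar equations $\omega_1=m_2$, $\omega_2=m_1$ have a unique solution. It defines a measure of mass $p$ by
\begin{equation}
\int\frac{d\cN_\infty(y)}{x-y}=\sum_{i=1}^p\frac{u_i}{\Lambda_i},
\end{equation}
and we write $\cN_\infty(x)$ for the mass of $[0,x)$. This measure has no atoms in $(0,\infty)$. It is the limit as $r\to\infty$ of $1/r$ times the eigenvalue counting measure of the $r$-fold degenerate model $(C\otimes1_r,D\otimes1_r/r)$. For these facts see \cite{Burda,PS,CH}.

The fluctuations are described by a regularized version of the planar equations. For real $x>0$ it reads
\begin{equation}\label{reg}
\omega_1=m_2+\frac{i}{2\im m_1},\qquad\omega_2=m_1+\frac{i}{2\im m_2}.
\end{equation}
Let $u(x),v(x)$ be the resulting vectors (\ref{uv}), let $u\cdot u'=\sum_iu_iu_i'$, and define
\begin{equation}\label{Sigma}
\Sigma_\beta(x,y)=\frac1{\beta\pi^2}\log\left|\frac{1-\big(u(x)\cdot u(y)\big)\big(v(x)\cdot v(y)\big)}{1-\big(u(x)\cdot\overline{u(y)}\big)\big(v(x)\cdot\overline{v(y)}\big)}\right| .
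\end{equation}
Throughout, $c$ denotes absolute constants that may change from line to line.

\begin{theorem}\label{main}
Let $\beta\in\{1,2\}$, $n,p\ge1$, and let $C,D$ be positive definite. For each $x>0$, Eq.~(\ref{reg}) has exactly one solution in $\mathbb C^+\times\mathbb C^+$. The kernel $\Sigma_\beta$ is continuous, and
\begin{equation}\label{Sbound}
|\Sigma_\beta(x,y)|\le\frac{\log\big(2\min(n,p)\big)}{\beta\pi^2}.
\end{equation}
For every right continuous $f:[0,\infty)\to\mathbb R$ of finite total variation $V_f$,
\begin{equation}\label{szego}
\left|\log\E\,e^{\tr f(WW^\dagger)}-\int f\,d\cN_\infty-\frac12\iint\Sigma_\beta(x,y)\,df(x)\,df(y)\right|\le c\,V_f\,(1+V_f)^c .
\end{equation}
\end{theorem}

For $f=\sum_ls_l1_{[0,x_l)}$ this is the joint generating function of the counts $\cN(x_l)$. The error is controlled by $\sum_l|s_l|$ alone. It does not depend on the number of points, on their distances, or on whether they lie in the bulk, at an edge, at a cusp or next to an outlier.

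\section{Dynamical Approach}\label{s3}

\subsection{Gaussian Pencils}

The proof needs a class of matrices that is closed under direct sums. Let $X_t^1,\dots,X_t^d$, $0\le t\le1$, be $N\times N$ matrices of independent real standard Brownian motions. A \emph{pencil of size $k$} is
\begin{equation}
H_t=A+\sum_{\alpha=1}^{2d}K_\alpha\otimes X_t^\alpha,\qquad K_{d+\alpha}=K_\alpha^\dagger,\quad X_t^{d+\alpha}=(X_t^\alpha)^\top,
\end{equation}
with any complex $k\times k$ matrices $K_1,\dots,K_d$ and any Hermitian $kN\times kN$ matrix $A$. We put $\cS(V)=\sum_{\alpha=1}^{2d}K_\alpha VK_\alpha^\dagger$. In this setting $\tr$ is the trace of $k\times k$ matrices, $\Tr$ that of $kN\times kN$ matrices, and $\TR$ that of linear maps acting on matrices. We identify $V$ with $V\otimes1_N$.

A \emph{probe} is a pair $\chi=(H,Z)$, where $Z$ is a $k\times k$ matrix with $\eta=\im Z=(Z-Z^\dagger)/2i>0$. Along with $\chi$, also $\chi^\top=(H^\top,Z^\top)$ and $\bar\chi=(-H,-Z^\dagger)$ are probes. Let $G=(H_t-Z)^{-1}$ have the $k\times k$ blocks $G_{ij}$, $i,j\le N$, and set
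\begin{equation}
g_t(Z)=\sum_iG_{ii},\qquad L_t(Z)=\Tr\log\big(i(H_t-Z)\big).
\end{equation}
The argument of the logarithm has positive real part, and we use the principal branch. The derivatives in $Z$ are $\partial L[V]=-\tr Vg$ and $\partial g[V]=\sum_{ij}G_{ij}VG_{ji}$. Both $\cS$ and $\partial g$ are symmetric for the bilinear form $\tr UV$.

The \emph{planar pencil} arises when $X_t^\alpha$, $\alpha\le d$, is replaced by $\sqrt{tN}$ times a standard circular element. These elements are free from each other and from the $N\times N$ matrices, and the trace is normalized to give $N$ on the identity. We write $m_t,\ell_t$ for the planar versions of $g_t,L_t$, and
\begin{equation}
\rho=\im m>0,\qquad\delta=g-m,\qquad\Delta=L-\ell .
\end{equation}
The \emph{replica of order $r$} is the pencil with data $rN$, $A\otimes1_r$, $K_\alpha/\sqrt r$. We use two standard facts \cite{MS,HRS,Male}.
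\begin{itemize}
\item[(F1)] As $r\to\infty$, the functions $g/r$ and $L/r$ of the replica converge almost surely to $m$ and $\ell$.
\item[(F2)] $m_t(Z)$ is the unique solution with $\im m>0$ of $m=g_0\big(Z+t\cS(m)\big)$.
\end{itemize}

The \emph{characteristic} ending in $Z$ at time $T\le1$ is
\begin{equation}
Z_t=Z+(T-t)\cS(m),\qquad m=m_T(Z),\qquad\eta_t=\im Z_t=\eta+(T-t)\cS(\rho).
\end{equation}
By (F2), $m_t(Z_t)=m$ for all $t\le T$. Hence an initial piece of a characteristic is again a characteristic. Uniqueness in (F2) also shows that the characteristics of $\chi^\top$ and $\bar\chi$ are $Z_t^\top$ and $-Z_t^\dagger$. Moreover,
\begin{equation}\label{ell}
\ell_T(Z)=L_0(Z_0)+\tfrac T2\tr m\,\cS(m),
\end{equation}
since both sides have the derivative $-\tr Vm$ and their difference vanishes at $Z=i\infty$.

\subsection{Invariant Norms}

We measure all matrices relative to $\eta$:
\begin{equation}
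\|V\|_Z=\|\eta^{-1/2}V\eta^{-1/2}\|,\qquad|y|_Z=\sup_{\|V\|_Z\le1}|\tr Vy|,\qquad w(Z)=\sum_\alpha\|\eta^{-1/2}K_\alpha\eta^{-1/2}\|_{\rm HS}^2 .
\end{equation}
Thus $|y|_Z$ is the trace norm of $\eta^{1/2}y\eta^{1/2}$, and $w=\tr\eta^{-1}\cS(\eta^{-1})$. Since $\|\eta^{1/2}G\eta^{1/2}\|\le1$, the definitions give
\begin{equation}\label{triv}
|\delta|_Z\le2kN,\qquad\|\cS(y)\|_Z\le w(Z)\,|y|_Z .
\end{equation}
If $\|V\|_Z\le1$, then $\im(Z+\zeta V)\ge(1-|\zeta|)\eta$. In particular, $w(Z+\zeta V)\le4w(Z)$ for $|\zeta|\le1/2$.

Write $V\preceq Q$ if $\left(\begin{smallmatrix}Q&V\\V^\dagger&Q\end{smallmatrix}\right)\ge0$, so that $V\preceq\eta$ means $\|V\|_Z\le1$. This relation is additive, and it is preserved by $\cS$ and by partial traces. Conjugate with $\diag(G,G^\dagger)$ and use $G\eta G^\dagger=G^\dagger\eta G=\im G$. This gives
\begin{equation}\label{schwarz}
V\preceq\eta\quad\Longrightarrow\quad\cS(\partial g[V])\preceq\cS(\im g),
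\end{equation}
and likewise for $m$. The derivative of a characteristic with respect to its end point therefore satisfies
\begin{equation}\label{tangent}
V_t=V+(T-t)\cS\big(\partial m_T(Z)[V]\big)\preceq\eta_t\qquad\text{if }V\preceq\eta .
\end{equation}
Differentiating $m_t(Z_t)=m_T(Z)$ in $Z$ shows that $\dot V_t=-\cS(\partial m_t(Z_t)[V_t])$.

Next put $J_\alpha=\rho^{-1/2}\eta_t^{-1}K_\alpha\rho^{1/2}$. Then
\[
w(Z_t)=2\sum_{\alpha\le d}\tr J_\alpha J_{d+\alpha}\le\sum_{\alpha\le2d}\|J_\alpha\|_{\rm HS}^2=\frac d{dt}\tr\eta_t^{-1}\rho^{-1},
\]
and consequently
\begin{equation}\label{weight}
\int_0^Tw(Z_t)\,dt\le\tr\eta^{-1}\rho^{-1}.
\end{equation}

\subsection{Change of Resolution}

In this subsection the time is fixed. For every $Z$ and every $0<\nu<N$ there is a matrix $\gamma>0$ with
\begin{equation}\label{balance}
\gamma^{1/2}\rho(Z+i\gamma)\gamma^{1/2}=\nu\,1_k .
\end{equation}
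Indeed, (\ref{balance}) is the equation for a critical point of $\re\ell(Z+i\gamma)-\nu\log\det\gamma$. This function is at least $N\log\det(\eta+\gamma)-\nu\log\det\gamma$. It thus tends to infinity when an eigenvalue of $\gamma$ tends to $0$ or $\infty$, and it has a minimum.

We now compare $Z$ with $\tilde Z=Z+i\gamma$ for any $\gamma>0$. Let $P=\gamma^{1/2}G(\tilde Z)\gamma^{1/2}$ and $\vartheta=\tr\gamma\im g(\tilde Z)$. Since $\gamma<\im\tilde Z$, we have $\|P\|<1$ and $\|P\|_{\rm HS}^2\le\vartheta$. Integration along the segment from $\tilde Z$ to $Z$ gives $L(Z)-L(\tilde Z)=\Tr\log(1+iP)$. For $|z|<1$ we have $|\im(\log(1+z)-z)|\le c|z|^2$. Schur's inequality for the eigenvalues of $P$ yields
\begin{equation}\label{desc1}
\big|\im\big[L(Z)-L(\tilde Z)-i\tr\gamma g(\tilde Z)\big]\big|\le c\,\vartheta .
\end{equation}

Replace $Z$ by $Z+\zeta V$ with $V\preceq\eta$, keeping $\gamma$. The function $\phi(\zeta)=\tr\gamma g(\tilde Z+\zeta V)$ has positive imaginary part in the unit disc. Hence $|\phi'(0)|\le2\vartheta$, and $\im\phi\le3\vartheta$ for $|\zeta|\le1/2$ by Harnack's inequality. On that smaller disc the bracket in (\ref{desc1}) is holomorphic, with imaginary part bounded by $c\vartheta$. Its derivative at $0$ is therefore bounded by $c\vartheta$, which gives
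\begin{equation}\label{desc2}
|g(Z)-g(\tilde Z)|_Z\le c\,\vartheta .
\end{equation}

By (F1), Eqs.~(\ref{desc1}) and (\ref{desc2}) also hold for the planar pencil. We subtract the two versions and use $|\tr\gamma y|\le|y|_{\tilde Z}$ and $|y|_Z\le|y|_{\tilde Z}$. The result is
\begin{equation}\label{descent}
\big|\im[\Delta(Z)-\Delta(\tilde Z)]\big|+|\delta(Z)|_Z\le c\,\big(|\delta(\tilde Z)|_{\tilde Z}+\tr\gamma\rho(\tilde Z)\big).
\end{equation}

\subsection{Evolution along Characteristics}

For two probes $\chi,\hat\chi$ of sizes $k,\hat k$, driven by the same Brownian motions, define a linear map on $k\times\hat k$ matrices by
\begin{equation}\label{R}
R_t(\chi,\hat\chi)V=\sum_{\alpha=1}^{2d}\sum_{i,j}K_\alpha G_{ij}V\hat G_{ji}\hat K_\alpha^\dagger .
\end{equation}
This is the restriction to the upper right corner of the map $\cS\circ\partial g$ belonging to the probe $(H\oplus\hat H,Z\oplus\hat Z)$. Replacing $g$ by $m$ defines $R_t^\infty$. With $\mathsf FV=V^\top$ we put
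\begin{equation}
a_t(\chi)=\TR\big[\mathsf FR_t(\chi,\chi^\top)\big],\qquad b_t(\chi,\hat\chi)=\TR R_t(\chi,\hat\chi)+\TR R_t(\chi,\hat\chi^\top),
\end{equation}
and we define $a_t^\infty,b_t^\infty$ in the same way. Note that $R_t(\chi,\hat\chi^\top)V=\sum(K_\alpha G_{ij})V(\hat K_\alpha\hat G_{ij})^\top$. Thus $R_t(\chi,\chi^\top)$ commutes with $\mathsf F$, and
\[
a_t=\sum_{\alpha,i,j}\tr\big[(K_\alpha G_{ij})^2\big],\qquad b_t=\sum_{\alpha,i,j}\tr(K_\alpha G_{ij})\big[\tr(\hat K_\alpha^\dagger\hat G_{ji})+\tr(\hat K_\alpha\hat G_{ij})\big].
\]

The derivative of $H$ in the entry $X^\alpha_{ij}$ is $K_\alpha\otimes E_{ij}+K_\alpha^\dagger\otimes E_{ji}$, with matrix units $E_{ij}$. At fixed $Z$, It\^o's formula therefore reads
\begin{equation}\label{ito}
dL_t=\Tr(G\,dH_t)-\tfrac12\tr g\,\cS(g)\,dt-\tfrac12a_t\,dt .
\end{equation}
From now on, quantities under time integrals are evaluated on the characteristics. Let $\cM_t(\chi)=\int_0^t\Tr(G\,dH)$. Then $\cM(\bar\chi)=\overline{\cM(\chi)}$, and the bilinear bracket is
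\begin{equation}\label{bracket}
d\langle\cM(\chi),\cM(\hat\chi)\rangle_t=b_t(\chi,\hat\chi)\,dt .
\end{equation}
Equations (\ref{ell}) and (\ref{ito}), together with $\dot Z_t=-\cS(m)$, give
\begin{equation}\label{Delta}
\Delta_T(Z)=\cM_T(\chi)-\frac12\int_0^T\big[\tr\delta_t\,\cS(\delta_t)+a_t\big]\,dt .
\end{equation}
Differentiating (\ref{ito}) in $Z$, we find for $\delta_t=g_t(Z_t)-m$ that $\delta_0=0$ and
\begin{equation}\label{delta}
d\delta_t=\partial g[\cS(\delta_t)]\,dt+d\Xi_t,\qquad\tr V\,d\Xi_t=-\Tr(GVG\,dH_t)+\tfrac12\partial a_t[V]\,dt .
\end{equation}

The planar terms can be integrated exactly. Let $\Phi(\chi,\hat\chi)$ be the deterministic map $R_0$ at the initial points $Z_0,\hat Z_0$ of two characteristics ending at time $T$. Apply (\ref{schwarz}) to the direct sum at time $0$. It shows that $V\preceq\eta_0$ implies $T\cS(\partial g_0[V])\preceq\eta_0-\eta$. Hence $T\Phi$ has spectral radius less than one. Differentiating (F2) for the direct sum gives $R_t^\infty=\Phi(1+tR_t^\infty)$ along the characteristics. Thus $R_t^\infty=(1-t\Phi)^{-1}\Phi$, and
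\begin{equation}\label{planar}
\begin{split}
\int_0^Ta_t^\infty\,dt&=-\TR\big[\mathsf F\log\big(1-T\Phi(\chi,\chi^\top)\big)\big],\\
\int_0^Tb_t^\infty\,dt&=-\TR\log\big(1-T\Phi(\chi,\hat\chi)\big)-\TR\log\big(1-T\Phi(\chi,\hat\chi^\top)\big).
\end{split}
\end{equation}
Each trace is a sum of terms $\pm\log(1-z)$ with $|z|<1$. For probes of size at most $k$, \emph{both integrals in (\ref{planar}) therefore have imaginary part at most $\pi k^2$ in modulus}. This bound will replace all regularity assumptions.

\section{Resolvent Estimate by Doubling the Block Size}\label{s4}

We need the estimate under an exponentially tilted measure. Fix $N$, $d$ and an integer $k_0$. Fix finitely many probes $\chi_l$ of size at most $k_0$ whose characteristics end at time $1$ and satisfy $\int_0^1w\,dt\le1$. Fix real numbers $s_l$ with $|s|=\sum_l|s_l|\le k_0$. Put
\begin{equation}\label{tilt}
M_t=\frac1\pi\sum_ls_l\im\cM_t(\chi_l),\qquad d\mathbb Q=e^{M_1-\langle M\rangle_1/2}\,d\mathbb P .
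\end{equation}
The bracket is bounded, so $\mathbb Q$ is a probability measure. We write $[Y]_q=(\E_{\mathbb Q}|Y|^q)^{1/q}$.

Let $\Psi_k$ be the smallest number $\ge1$ such that
\begin{equation}
\big[\,|\delta_t(Z)|_Z\big]_q\le\sqrt q\,\Psi_k
\end{equation}
for all $q\ge1$, all $t\le1$ and all probes of size at most $k$. By (\ref{triv}), $\Psi_k\le2kN$. In the rest of this section $k\ge k_0$ and $\Psi=\Psi_{2k}$. The notation $Y\lesssim Y'$ means $Y\le(2k)^cY'$.

\subsection{Derivatives and Pairs of Resolvents}

Take a probe of size at most $2k$ and $U,V\preceq\eta$. Cauchy's formula for $\tr U\delta(Z+\zeta V)$ on $|\zeta|=1/2$ gives $[\tr U\partial\delta[V]]_q\le4\sqrt q\,\Psi$. Every $V\preceq\eta$ is a combination of the matrices $\eta^{1/2}E_{ij}\eta^{1/2}$ with coefficients of modulus at most one. Hence $\|\partial\delta\|=\sup_{V\preceq\eta}|\partial\delta[V]|_Z$ satisfies
\begin{equation}\label{deriv}
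\big[\,\|\partial\delta\|\,\big]_q\lesssim\sqrt q\,\Psi .
\end{equation}

Apply this to the direct sum of two probes of size at most $k$. Equip the corner with the norm $\|\eta^{-1/2}V\hat\eta^{-1/2}\|$. By the Cauchy--Schwarz inequality in $\alpha$, the map $R_t-R_t^\infty$ has norm at most $\sqrt{w(Z)w(\hat Z)}\,\|\partial\delta\|$. For $\hat\chi=\chi^\top$, the map $\mathsf F$ is an isometry. Also, $w$ is the same for $\chi$, $\chi^\top$ and $\bar\chi$. Therefore
\begin{equation}\label{pair}
[a_t-a_t^\infty]_q\lesssim\sqrt q\,\Psi\,w(Z),\qquad[b_t-b_t^\infty]_q\lesssim\sqrt q\,\Psi\sqrt{w(Z)w(\hat Z)} .
\end{equation}

\subsection{Linear Part}

Fix $q\ge1$ and put $\kappa=\xi\sqrt q$, where $\xi\ge1$ will be chosen below. Consider a probe of size at most $k$ whose characteristic satisfies
\begin{equation}\label{small}
\int_0^Tw\,dt\le1/\kappa .
\end{equation}
Norms at time $t$ refer to $Z_t$. Let $\mu_t$ solve
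\begin{equation}\label{mu}
d\mu_t=\partial m_t[\cS(\mu_t)]\,dt+d\Xi_t,\qquad\mu_0=0 .
\end{equation}
Let $V\preceq\eta$, and let $V_t$ be as in (\ref{tangent}). The symmetry of $\cS$ and $\partial m$ gives $d\tr V_t\mu_t=\tr V_t\,d\Xi_t$. Thus
\begin{equation}
\tr V\mu_T=\cU_T+\frac12\int_0^T\partial a_t[V_t]\,dt,\qquad d\cU_t=-\Tr(GV_tG\,dH_t),\quad\cU_0=0 .
\end{equation}

Let $\chi(\zeta)=(H,Z+\zeta V)$ for $|\zeta|<1$, each with its own characteristic. By (\ref{bracket}), and with all derivatives taken at the origin,
\begin{align*}
\int_0^T\partial a_t[V_t]\,dt&=\partial_\zeta\int_0^Ta_t\big(\chi(\zeta)\big)\,dt,\\
\langle\cU,\overline{\cU}\rangle_T&=\partial_\zeta\partial_{\zeta'}\int_0^Tb_t\big(\chi(\zeta),\overline{\chi(\bar\zeta')}\big)\,dt,\\
\langle\cU,\cM(\hat\chi)\rangle_T&=-\partial_\zeta\int_0^Tb_t\big(\chi(\zeta),\hat\chi\big)\,dt,\qquad\hat\chi\in\{\chi_l,\bar\chi_l\}.
\end{align*}
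Split each integrand into its planar version and a remainder. By (\ref{planar}), the planar integrals are holomorphic on the unit disc or bidisc and have imaginary part bounded by $\pi k^2$. Their derivatives at the origin are thus bounded by $ck^2$.

For the remainders we work at each fixed $t$. The derivatives do not change if $Z_t(\zeta)$ is replaced by $Z_t+\zeta V_t$. As $V_t\preceq\eta_t$, we may apply Cauchy's formula on circles of radius $1/2$ and then (\ref{pair}). Integrate in $t$, using (\ref{small}) and, in the third line, the Cauchy--Schwarz inequality. We obtain
\[
\Big[\int_0^T\partial a_t[V_t]\,dt\Big]_{2q}+\big[\langle\cU,\overline{\cU}\rangle_T\big]_{q}\lesssim1+\frac{\sqrt q\,\Psi}{\kappa},\qquad\big[\langle\cU,M\rangle_T\big]_{2q}\lesssim1+\frac{\sqrt q\,\Psi}{\sqrt\kappa}.
\]

By Girsanov's theorem, $\cU-\langle\cU,M\rangle$ is a continuous $\mathbb Q$-martingale. Its $[\,\cdot\,]_{2q}$ norm at time $T$ is at most $c\sqrt q\,[\langle\cU,\overline{\cU}\rangle_T]_q^{1/2}$ \cite{BY}. We let $V$ run through the matrices $\eta^{1/2}E_{ij}\eta^{1/2}$. The argument applies to every initial piece of the characteristic, so
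\begin{equation}\label{mubound}
\big[\,|\mu_t|\,\big]_{2q}\lesssim\sqrt q\,\big(1+\Psi/\sqrt\xi\big),\qquad t\le T .
\end{equation}

\subsection{Nonlinear Part}

By (\ref{delta}) and (\ref{mu}), the difference $\varepsilon=\delta-\mu$ satisfies the ordinary differential equation
\[
\dot\varepsilon=\partial g[\cS(\varepsilon)]+\partial\delta[\cS(\mu)],\qquad\varepsilon_0=0 .
\]
We treat it path by path. Fix $t_1\le T$ and solve $\dot U_t=-\cS(\partial g[U_t])$ backwards from a value $U_{t_1}\preceq\eta_{t_1}$. Then
\begin{equation}\label{dual}
\tr U_{t_1}\varepsilon_{t_1}=\int_0^{t_1}\tr U_t\,\partial\delta[\cS(\mu_t)]\,dt .
\end{equation}
By (\ref{schwarz}), for small $h>0$,
\[
U_t+h\cS(\partial g[U_t])\preceq\|U_t\|\big(\eta_t+h\cS(\im g)\big)=\|U_t\|\big(\eta_{t-h}+h\cS(\im\delta_t)\big).
\]
By (\ref{triv}), $\cS(\im\delta_t)\le w|\delta_t|\,\eta_t\le w|\delta_t|\,\eta_{t-h}$. Hence $\|U_{t-h}\|\le(1+hw|\delta_t|)\|U_t\|+o(h)$. With $I(t_1)=\int_0^{t_1}w|\delta_t|\,dt$ this gives $\|U_t\|\le e^{I(t_1)}$.

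Define
\[
I_1=\int_0^Tw\,|\mu_t|\,dt,\qquad I_2=\frac1\kappa\int_0^Tw\,\|\partial\delta\|\,|\mu_t|\,dt,\qquad I_3=\frac{|\mu_T|}\kappa .
\]
Equations (\ref{dual}), (\ref{triv}) and (\ref{small}) show that, for all $t\le T$,
\[
|\delta_t|\le|\mu_t|+e^{I(t)}\kappa I_2,\qquad I(t)\le I_1+e^{I(t)}I_2 .
\]
Suppose that $I_1,I_2,I_3\le1/4$. Since $(1+e)/4<1$, the continuous function $I$ never reaches $1$, and so $|\delta_T|\le\kappa$.

From (\ref{deriv}), (\ref{small}), (\ref{mubound}) and H\"older's inequality,
\[
[I_1]_q+[I_3]_q\lesssim\frac{1+\Psi/\sqrt\xi}{\xi},\qquad[I_2]_q\lesssim\frac{\Psi\,(1+\Psi/\sqrt\xi)}{\xi^2}.
\]
Choose $\xi=(2k)^c\Psi^{4/5}$, with $c$ so large that all three norms are at most $1/(4e)$. Markov's inequality gives
\begin{equation}\label{tail}
\mathbb Q\big(|\delta_T(Z)|_Z>\kappa\big)\le3e^{-q}.
\end{equation}

\subsection{Iteration}

We now remove the assumption (\ref{small}). If $k\kappa\ge N$, then $|\delta|_Z\le2k^2\kappa$ by (\ref{triv}). Otherwise choose $\gamma$ as in (\ref{balance}) with $\nu=k\kappa$. By (\ref{weight}), the characteristic ending in $\tilde Z=Z+i\gamma$ satisfies (\ref{small}). Moreover, $\tr\gamma\rho(\tilde Z)=k^2\kappa$. Combining (\ref{tail}) at $\tilde Z$ with (\ref{descent}), we find in both cases
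\[
\mathbb Q\big(|\delta_T(Z)|_Z>(2k)^c\,\Psi^{4/5}\sqrt q\,\big)\le3e^{-q}\qquad\text{for all }q\ge1 .
\]
Integration of this tail gives
\begin{equation}\label{rec}
\Psi_k\le(2k)^c\,\Psi_{2k}^{4/5},\qquad k\ge k_0 .
\end{equation}
After $J$ iterations, the trivial bound on $\Psi_{2^Jk}$ yields
\[
\log\Psi_k\le c\sum_{j=0}^{J-1}\Big(\frac45\Big)^j\log(2^{j+1}k)+\Big(\frac45\Big)^J\log(2^{J+1}kN).
\]
The last term vanishes as $J\to\infty$. We have proved the following.

\begin{proposition}\label{local}
Under every measure (\ref{tilt}), including $\mathbb Q=\mathbb P$, we have $\Psi_k\le(2k)^c$ for all $k\ge k_0$.
\end{proposition}

\section{Explicit Expressions for the Generating Function}\label{s5}

\subsection{General Pencils}

From now on $T=1$. Denote the second integral in (\ref{planar}) by $\mathcal C(\chi,\hat\chi)$, and put
\begin{equation}\label{genSigma}
\Sigma(\chi,\hat\chi)=\frac1{2\pi^2}\re\big[\mathcal C(\chi,\bar{\hat\chi})-\mathcal C(\chi,\hat\chi)\big].
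\end{equation}
We say that $\gamma>0$ has \emph{level $\nu$} for the probe $(H,Z)$ if
\[
\nu/4\le\gamma^{1/2}\rho(Z+i\gamma)\gamma^{1/2}\le\nu .
\]
A matrix of level $1$ always exists, by (\ref{balance}) with right hand side $1/2$.

Take finitely many probes $(H_l,Z_l)$ of size at most $k$, matrices $\gamma_l$ of level $\nu$, and real $s_l$ with $0<|s|\le k$. Put
\begin{equation}\label{Y}
\chi_l=(H_l,Z_l+i\gamma_l),\qquad Y=\frac1\pi\sum_ls_l\im\Delta^{(l)}(Z_l),\qquad\sigma^2=\sum_{l,l'}s_ls_{l'}\Sigma(\chi_l,\chi_{l'}),
\end{equation}
where $\Delta^{(l)}$ belongs to $H_l$ at time $1$.

We first treat large $\nu$. By (\ref{weight}), the characteristic of $\chi_l$ satisfies $\int_0^1w\,dt\le4k/\nu$. For $\nu\ge4k$ we may thus use the $\chi_l$ in (\ref{tilt}), and
\begin{equation}\label{change}
\E\,e^Y=e^{\sigma^2/2}\,\E_{\mathbb Q}\,e^F,\qquad F=Y-M_1+\tfrac12\big(\langle M\rangle_1-\sigma^2\big).
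\end{equation}
Proposition \ref{local} bounds the contributions to $[F]_q$ as follows.
\begin{itemize}
\item Replacing $Z_l$ by $Z_l+i\gamma_l$ in $Y$ costs $\lesssim|s|(\nu+\sqrt q)$, by (\ref{descent}).
\item The quadratic term in (\ref{Delta}) costs $\lesssim|s|q/\nu$, because $|\tr\delta\,\cS(\delta)|\le w|\delta|^2$.
\item The term $\im\int a_t\,dt$ in (\ref{Delta}) costs $\lesssim|s|(1+\sqrt q/\nu)$, by (\ref{planar}) and (\ref{pair}).
\item The term $\langle M\rangle_1-\sigma^2$ costs $\lesssim|s|^2\sqrt q/\nu$, by (\ref{bracket}) and (\ref{pair}).
\end{itemize}
Since $\sqrt q\le\nu+q/\nu$, we get $[F]_q\le B|s|(\nu+q/\nu)$ with $B=(2k)^c$. Let $\nu_0=\lceil4eBk\rceil$. For $\nu\ge\nu_0$, expanding the exponential gives
\[
\E_{\mathbb Q}\,e^{k|F|/|s|}\le\sum_{q\ge0}\frac{(2Bk\nu)^q+(2Bkq/\nu)^q}{q!}\le e^{2Bk\nu}+2 .
\]
By Jensen's inequality, $|\log\E_{\mathbb Q}e^F|$ is at most $|s|/k$ times the logarithm of the left hand side. Hence
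\begin{equation}\label{large}
\big|\log\E\,e^Y-\sigma^2/2\big|\lesssim\nu\,|s|\qquad\text{for }\nu\ge\nu_0 .
\end{equation}

We pass to level $1$ by means of the replicas of order $\nu_0$. By (F2), replication multiplies $m$ by $\nu_0$ and divides $\cS$ by $\nu_0$. It leaves the characteristics, $\Phi$ and $\Sigma$ unchanged, and it multiplies levels by $\nu_0$. Let the $\gamma_l$ have level $1$.

If $N>\nu_0$, Eq.~(\ref{balance}) also provides matrices $\gamma_l^*$ of level $\nu_0$, with a quadratic form $\sigma_*^2$. For the replicas, (\ref{large}) applies to both families and to the same random variable $Y$. Thus $|\sigma^2-\sigma_*^2|\lesssim1$ when $|s|=1$. By homogeneity, $|\sigma^2-\sigma_*^2|\lesssim|s|^2$ in general. We then apply (\ref{large}) to the original pencils with the $\gamma_l^*$.

If $N\le\nu_0$, the bound $|\im\Delta|\le\pi kN$ shows that $|Y|\lesssim|s|$, both for the original pencils and for the replicas. Equation (\ref{large}) for the replicas, together with homogeneity, gives $|\sigma^2|\lesssim|s|^2$. In both cases we arrive at the general form of our result.

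\begin{theorem}\label{pencil}
Let $(H_l,Z_l)$ be finitely many probes of size at most $k$, driven by the same Gaussian matrices, and let the $\gamma_l$ have level $1$. For real $s_l$ with $|s|\le k$, the quantities (\ref{Y}) satisfy
\[
\big|\log\E\,e^Y-\sigma^2/2\big|\le(2k)^c\,|s| .
\]
\end{theorem}

\subsection{Real and Complex Wishart Matrices}

We now prove Theorem \ref{main}. For $x>0$ consider
\begin{equation}
H(x)=\begin{pmatrix}x\Lambda^{-1}&X\\X^\dagger&\Gamma^{-1}\end{pmatrix}.
\end{equation}
It is congruent to $(x-WW^\dagger)\oplus1_n$. Almost surely it has no kernel and $p-\cN(x)$ negative eigenvalues.

To obtain a pencil of size $2$, let $N=\max(n,p)$, extend $X$ to an $N\times N$ Gaussian matrix, and fill the missing diagonal entries with a number $\lambda$. The coefficients are $K_1=E_{12}$ for $\beta=1$, and $K_1=E_{12}/\sqrt2$, $K_2=iE_{12}/\sqrt2$ for $\beta=2$. In both cases $\cS(V)=\diag(V_{22},V_{11})$.

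As $\lambda\to+\infty$, the resolvent converges in norm to that of $H(x)$, extended by zero. The planar resolvent converges in the same way to that of a compression $H^\infty(x)$. The congruence above also holds for $H^\infty(x)$. Since $\cN_\infty$ has no atom at $x$, this operator has no kernel, and its negative spectral projection has trace $p-\cN_\infty(x)$.

\paragraph{Solution of the regularized equations.}
Let $\gamma=\diag(e^{\theta_1},e^{\theta_2})$. Let $\lambda\to\infty$ in (F2). The traces $m_1,m_2$ of the diagonal blocks of $(H^\infty-i\gamma)^{-1}$ then satisfy (\ref{uv}) with
\[
\omega_1=m_2+ie^{\theta_1},\qquad\omega_2=m_1+ie^{\theta_2}.
\]
For given $\theta$ this system has only one solution, because a holomorphic self-map of $\mathbb C^+$ other than the identity has at most one fixed point. Solutions of (\ref{reg}) thus correspond to those $\theta$ with $e^{\theta_1}\im m_1=e^{\theta_2}\im m_2=1/2$. These are the critical points of
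\[
\psi(\theta)-\tfrac12(\theta_1+\theta_2),\qquad\psi(\theta)=\Tr\log|H^\infty-i\gamma| .
\]

Put $h=\gamma^{-1/2}H^\infty\gamma^{-1/2}$ and $P=(h-i)^{-1}$. The second derivative of $\psi$ in a real direction $\tau=\diag(\tau_1,\tau_2)\neq0$ is
\[
\Tr\tau^2PP^\dagger+\re\Tr\tau P\tau P=\tfrac12\big\|P^\dagger(h\tau+\tau h)P\big\|_{\rm HS}^2 .
\]
It is positive, since the diagonal blocks of $h$ are positive definite.

Next we check that the minimum is attained. From $|h-i|\ge1$ we get $\psi\ge p\theta_1+n\theta_2$. The Schur complement of the lower block of $H^\infty-i\gamma$ has imaginary part at most $-e^{\theta_1}$. Hence $\psi\ge p\theta_1-O(1)$, and similarly $\psi\ge n\theta_2-O(1)$. Finally, $\psi$ increases in both variables and $H^\infty$ has no kernel, so $\psi\ge-o(|\theta|)$. Altogether,
\[
\psi-\tfrac12(\theta_1+\theta_2)\ge\tfrac12(|\theta_1|+|\theta_2|)-o(|\theta|)\qquad\text{as }|\theta|\to\infty .
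\]
There is therefore exactly one critical point. We call the corresponding matrix $\gamma(x)$. It is continuous in $x$ by the implicit function theorem.

\paragraph{Bound on the kernel.}
By (\ref{reg}),
\[
Q:=\im\omega_1\im m_1=\im\omega_2\im m_2=\im m_1\im m_2+\tfrac12 .
\]
We have $\im m_1=\|u\|^2\im\omega_1$ and $|u_i|\im\omega_1\le1$, and likewise for $v$. It follows that $Q\le\min(n,p)$ and $\|u\|\,\|v\|=1-1/(2Q)$. With $z=1-1/(2\min(n,p))$, both products in (\ref{Sigma}) have modulus at most $z^2$. Hence $\Sigma_\beta$ is continuous, and (\ref{Sbound}) follows from $(1+z^2)/(1-z^2)\le1/(1-z)$.

\paragraph{Generating function.}
Apply Theorem \ref{pencil} to the padded pencils $H(x_l)$, with $Z_l=i\epsilon1_2$, $\gamma_l=\gamma(x_l)$ and $k=\max(2,\lceil|s|\rceil)$. For large $\lambda$ and small $\epsilon$, the $\gamma_l$ have level $1$. Let $\lambda\to\infty$ and then $\epsilon\to0$. Since $\im L(i\epsilon)=\Tr\arctan(H/\epsilon)$, the variable $Y$ converges boundedly to $\sum_ls_l(\cN(x_l)-\cN_\infty(x_l))$.

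In this limit the characteristics start at $\diag(\omega_1,\omega_2)$. There $G_{ij}=0$ for $i\ne j$ and $G_{ii}=\diag(u_i,v_i)$, with $u,v$ padded by zeros. By (\ref{R}),
\[
\Phi(\chi,\hat\chi)V=\diag\big((v\cdot\hat v)V_{22},\,(u\cdot\hat u)V_{11}\big),
\]
so $1-\Phi$ has determinant $1-(u\cdot\hat u)(v\cdot\hat v)$. The map $\Phi(\chi,\hat\chi^\top)$ equals $\Phi(\chi,\hat\chi)$ for $\beta=1$ and vanishes for $\beta=2$. Replacing $\hat\chi$ by $\bar{\hat\chi}$ conjugates $\hat u$ and $\hat v$. Thus (\ref{genSigma}) converges to (\ref{Sigma}), which proves (\ref{szego}) for step functions.

For general $f$ we have
\[
\tr f(WW^\dagger)-\int f\,d\cN_\infty=-\int_{(0,\infty)}(\cN-\cN_\infty)\,df .
\]
Restrict the measure $df$ to $[1/j,j]$ and move its mass from $x$ to $\lfloor jx\rfloor/j$. This does not increase the total variation. The function $\cN-\cN_\infty$ is bounded and left continuous, and $\Sigma_\beta$ is bounded and continuous. Dominated convergence as $j\to\infty$ completes the proof of Theorem \ref{main}. \qed

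\subsection{Comparison with Previous Results}

Generating functions of eigenvalue counts are known from Riemann--Hilbert analysis for the GUE \cite{IK} and for one-cut unitary ensembles of Laguerre type \cite{CG}. Those results also identify the constant term, which Theorem \ref{main} does not. Within the Wishart model they cover $\beta=2$ with scalar $C$ and $D$. A bounded error for the mean count was obtained for the GUE and the uncorrelated Laguerre ensemble in \cite{GT}. Gaussian fluctuations of counts go back to \cite{CL,Gus} and are known in the bulk of Wigner-type matrices \cite{LLS}.

For the doubly correlated model, central limit theorems are known for smooth macroscopic statistics \cite{HKLNP,BLP}. The logarithm in (\ref{Sigma}) has the same structure as the variance found in \cite{HKLNP}. Local laws \cite{Yang,WQ} assume bounded correlation matrices and a regular spectrum, and they lose a factor $N^\epsilon$. That degenerate and nondegenerate real ensembles should have the same asymptotic statistics was argued in \cite{WKG}. For polynomials, Ref.~\cite{BM} gives a Kolmogorov rate whose exponent decreases with the degree, and \cite{EKN} proves bulk local laws under stability conditions. See also \cite{KN,Bulk} for mesoscopic and microscopic statistics in the bulk. We know of no earlier estimate with a bounded error that is uniform in the deterministic matrices.

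Several ingredients of the proof are borrowed. Characteristics were used for local laws in \cite{HL,SW} and for products of resolvents in \cite{CES}. A local law without logarithmic loss was proved for one-cut $\beta$-ensembles in \cite{BMP}. Computing a Laplace transform from estimates under the tilted measure follows \cite{Joh,BF}. Reading a product of resolvents off a direct sum is standard in noncommutative function theory, and (\ref{balance}) is a form of operator scaling \cite{Gur}. The new step is to combine the bounded imaginary parts in (\ref{planar}) with the recursion (\ref{rec}).

\section{Uniform and Asymptotic Consequences}\label{s6}

\subsection{Integrated Density}

Take $f=s1_{[0,x)}$ in (\ref{szego}), divide by $s$, and let $s\to0$.

\begin{corollary}\label{mean}
Under the assumptions of Theorem \ref{main},
\[
\sup_{x>0}\Big|\,p\int_{[0,x)}S_\beta(y)\,dy-\cN_\infty(x)\Big|\le c .
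\]
\end{corollary}

The integrated real density is therefore within $c/p$ of the integral of the closed complex formula of \cite{Simon,WWG}. It is also within $c/p$ of the integrated density of the twofold degenerate model $(C\otimes1_2,D\otimes1_2/2)$. This quantifies what is lost in the specialization made in \cite{WWG}.

The constant in Corollary \ref{mean} cannot be replaced by a function of $n,p$ that tends to zero. If $C$ and $D$ approach rank one projections, the largest eigenvalue tends to $|X_{11}|^2$, while the planar measure concentrates on $[0,4]$.

\subsection{Gaussian Limit}

Consider any sequence of models and of functions $f$ with $V_f$ bounded. Put $\sigma^2=\iint\Sigma_\beta\,df\,df$. If $\sigma^2\to\infty$, then (\ref{szego}) applied to $sf/\sigma$ has error $O(1/\sigma)$ for each real $s$. If $\sigma^2$ is bounded above, then (\ref{szego}) applied to $\pm f$ bounds an exponential moment. This gives the following dichotomy.

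\begin{corollary}\label{clt}
If $\sigma^2\to\infty$, then $\big(\tr f(WW^\dagger)-\int f\,d\cN_\infty\big)/\sigma$ converges to a standard normal variable, with all moments. If $\sigma^2$ is bounded above, the variance of $\tr f(WW^\dagger)$ is bounded.
\end{corollary}

As an example, let $n=p$, $C=D=1_p$ and $x=4p\cos^2\varphi$ with fixed $0<\varphi<\pi/2$. Then (\ref{reg}) gives $\sqrt x\,m_1=m_2/\sqrt x=\sqrt p\,(e^{i\varphi}+O(1/p))$. Hence
\[
\Sigma_\beta(x,x)=\frac{\log(2p\sin^2\!\varphi\,\sin2\varphi)}{\beta\pi^2}+o(1).
\]

\subsection{Largest Deviation}

Let $n_*=\min(n,p)$. On $(0,\infty)$ both $\cN$ and $\cN_\infty$ are monotone with values in $[p-n_*,p]$, and $\cN_\infty$ is continuous. Choose one point for each integer value that $\cN_\infty$ takes in $(p-n_*,p)$. The supremum of $|\cN-\cN_\infty|$ exceeds its maximum over these points by at most one. For $s=\pm\pi\sqrt{2\beta}$, Eqs.~(\ref{Sbound}) and (\ref{szego}) give $\E\,e^{s(\cN(x)-\cN_\infty(x))}\le c\,n_*$. Markov's inequality and a union bound yield the next statement.

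\begin{corollary}
Under the assumptions of Theorem \ref{main}, for all $y\ge0$,
\[
\mathbb P\Big(\sup_{x>0}|\cN(x)-\cN_\infty(x)|>\frac1\pi\sqrt{\frac2\beta}\,\log n_*+y\Big)\le c\,e^{-\pi\sqrt{2\beta}\,y}.
\]
\end{corollary}

The coefficient of the logarithm is the one attained by the Gaussian orthogonal and unitary ensembles \cite{CFLW,BLZ}. To leading order, no choice of correlations makes the spectrum less rigid than theirs.

\subsection{Polynomials in Gaussian and Deterministic Matrices}

Let $\mathcal P$ be a self-adjoint polynomial in the $X_1^\alpha/\sqrt N$, their transposes, and arbitrary deterministic $N\times N$ matrices and their adjoints. This includes GOE, GUE and complex Gaussian arguments. Let $\cN_{\mathcal P}(x)$ count the eigenvalues of $\mathcal P$ below $x$. Let $\mu_{\mathcal P}$ be the spectral distribution obtained with free circular elements and the same deterministic matrices.

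We use the usual linearization \cite{And}. The matrix
\[
\begin{pmatrix}A&U&V^\dagger\\U^\dagger&0&-1\\V&-1&0\end{pmatrix}
\quad\text{is congruent to}\quad
\big(A+UV+V^\dagger U^\dagger\big)\oplus1\oplus(-1).
\]
Repeating this step makes $\mathcal P-x$, augmented by blocks $\pm1$, congruent to a pencil whose size depends only on the polynomial. The same congruence holds for the planar versions. For $Z=(-\epsilon+i\epsilon^2)1_k$ and $\epsilon\downarrow0$, Sylvester's law of inertia gives
\[
-\tfrac1\pi\im\Delta(Z)\to Y_{\mathcal P}:=\cN_{\mathcal P}(x)-N\mu_{\mathcal P}\big((-\infty,x)\big).
\]
Apply Theorem \ref{pencil} with a single probe. As $|\im\Delta|\le\pi kN$, the theorem shows that $\Sigma(\chi,\chi)$ stays bounded as $\epsilon\to0$. For any of its limit points $\sigma^2$ we obtain
\[
\big|\log\E\,e^{sY_{\mathcal P}}-s^2\sigma^2/2\big|\le c_{\mathcal P}|s|,\qquad|s|\le1 .
\]
The arguments for Corollaries \ref{mean} and \ref{clt} now apply unchanged.

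\begin{corollary}
The Kolmogorov distance between the mean spectral distribution of $\mathcal P$ and $\mu_{\mathcal P}$ is at most $c_{\mathcal P}/N$. The constant depends only on the polynomial, and not on $N$ or on the deterministic matrices. For a fixed polynomial, along any sequence for which the variance of $\cN_{\mathcal P}(x)$ diverges, $Y_{\mathcal P}$ divided by its standard deviation converges to a standard normal variable.
\end{corollary}

\section{Conclusions}

We determined the counting statistics of real and complex doubly correlated Wishart matrices up to an error that is independent of both dimensions and both correlation matrices. At this accuracy the real case is no harder than the complex one. The mean is the same, and the covariance is twice as large. Both follow from two scalar equations, and no degeneracy of the empirical eigenvalues is needed.

The bounded remainder in (\ref{szego}) contains the statistics on the scale of one level spacing. Identifying it would give the pointwise density and the constant term of the Fisher--Hartwig asymptotics. An extension of (\ref{szego}) to complex $f$ would in addition bound the higher cumulants of the counts. Our argument uses that the tilted measure is positive, so this remains open.

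\end{document}
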